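# Round-Optimal Decentralized Methods with Linear Speedup for Stochastic Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ workers each hold $n$ samples from one distribution and want to maximize a monotone continuous DR-submodular expectation over a convex set. A learner holding all the data has additive error $\Theta(1/\sqrt{Kn})$. We determine how many communication rounds the workers need to match this error. For every fixed approximation ratio below $1-1/e$, the answer is $\Theta(\log K/\log\log K)$, independently of the sample size, the dimension and the smoothness. With asymptotically fewer rounds, the workers get the benefit of only $K^{o(1)}n$ samples. At the ratio $1-1/e$ itself, $K^{\Theta(1)}$ rounds are necessary and sufficient. If the workers have different distributions, our method attains the centralized sample complexity at every fixed ratio below $1-1/e$ in $\mathcal O(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds.

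## 1 Introduction

Continuous DR-submodular functions model diminishing returns in recommendation, budget allocation and experimental design. The data behind such an objective are often stored on many devices and cannot be uploaded. This leads to the problem

$$
\max_{x\in\Omega} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F(x;\xi), \tag{1}
$$

where worker $k$ holds $n$ independent samples from $\mathcal D^{(k)}$. We call the data *homogeneous* if all the distributions coincide, as they do when users are assigned to workers at random.

Decentralized Frank-Wolfe methods reach the value $(1-1/e)\mathrm{OPT}-\epsilon$ for Eq. (1) [Mokhtari *et al.*, 2018; Xie *et al.*, 2019]. [Gao *et al.*, 2021] asked whether a decentralized method can be as sample efficient as a centralized one. Their method, DeSVRFW-gt, uses $\mathcal O(1/\epsilon^2)$ samples on each worker and $\mathcal O(1/\epsilon)$ rounds.

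A centralized method, however, uses $\mathcal O(1/\epsilon^2)$ samples in total. Matching it means using $\mathcal O(1/(K\epsilon^2))$ samples per worker, which is called *linear speedup*. Without communication there is no speedup. So the question behind their work is: *How much communication does the centralized sample complexity cost?*

We answer this question for homogeneous data. Our method, decentralized capped continuous greedy (DeCCG), splits each step into two parts:

- The first part has small Euclidean norm. One worker can therefore optimize it from its own noisy gradients, without communicating.
- The second part uses accurate pooled gradients and obeys coordinate-wise caps.

A cap has to grow by only a factor $\mathrm{poly}(K)$ before it stops obstructing the optimum. We make the caps grow in jumps of size $(\log K)^{\Omega(1)}$. Our contributions are as follows.

- DeCCG achieves linear speedup at every fixed ratio below $1-1/e$ in $\mathcal O(\log K/\log\log K)$ rounds. It loses no logarithmic factor in the sample complexity and needs no smoothness assumption.
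- We prove a matching lower bound for every positive ratio and every $n$. It allows unbounded messages and repeated use of samples.
- We show that linear speedup at the exact ratio $1-1/e$ needs polynomially many rounds in $K$. The small loss in the ratio of DeCCG is therefore unavoidable.

| Method | Data | Ratio | Samples per worker | Rounds |
|---|---|---|---|---|
| DeSCG | any | $1-1/e$ | $\mathcal O(1/\epsilon^3)$ | $\mathcal O(1/\epsilon^3)$ |
| DeSGTFW | any | $1-1/e$ | $\mathcal O(1/\epsilon^3)$ | $\mathcal O(1/\epsilon)$ |
| DeSVRFW-gt | any | $1-1/e$ | $\mathcal O(1/\epsilon^2)$ | $\mathcal O(1/\epsilon)$ |
| Theorem 1 | homogeneous | fixed, $<1-1/e$ | $\mathcal O(1/(K\epsilon^2))$ | $\mathcal O\big(\frac{\log K}{\log\log K}\big)$ |
| Theorem 2 | any | fixed, $<1-1/e$ | $\mathcal O(1/(K\epsilon^2))$ | $\mathcal O\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ |
| Theorem 3 | homogeneous | fixed, $>0$ | $\mathcal O(1/(K\epsilon^2))$ | $\Omega\big(\frac{\log K}{\log\log K}\big)$ |
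| Theorem 4 | homogeneous | $1-1/e$ | $\mathcal O(1/(K\epsilon^2))$ | $K^{\Omega(1)}$ |

Table 1: Guarantees for additive error $\epsilon$. Factors that depend on the network are omitted (see Remark 2).

## 2 Related Work

**Continuous DR-submodular maximization.** The continuous greedy method is due to [Calinescu *et al.*, 2011]. On one machine, $\mathcal O(1/\epsilon^2)$ stochastic gradients suffice for the ratio $1-1/e$ [Hassani *et al.*, 2019; Zhang *et al.*, 2022a].

With exact oracles, a number of parallel rounds polylogarithmic in the dimension suffices for matroid and packing constraints [Chekuri and Quanrud, 2019; Ene *et al.*, 2019]. Our caps are related to the multiplicative growth of coordinates in such packing methods and in [Young, 2001].

[Balkanski and Singer, 2018] proved an $\Omega(\log d/\log\log d)$ lower bound on parallel rounds using hidden nested sets. [Li *et al.*, 2020] proved a polynomial bound near $1-1/e$ using a chain of penalties. Our hard instances build on these two constructions. Their bounds do not apply directly, because our workers make many adaptive queries between two rounds.

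**Decentralized optimization.** The closest works are the three methods in Table 1. Online and federated variants were studied by [Zhang *et al.*, 2022b; Rafiey, 2024; Wan *et al.*, 2026]. Trade-offs between samples and rounds are known for smooth convex optimization [Woodworth *et al.*, 2021; Kluger *et al.*, 2026] and for Q-learning [Salgia and Chi, 2024]. We know of no earlier tight trade-off for Eq. (1).

Our gradient correction follows [Tseng, 2000; Juditsky *et al.*, 2011]. Our local routine chooses increments by online learning, as [Cutkosky *et al.*, 2023] do for non-convex optimization.

## 3 Preliminaries

Norms are Euclidean. Vector inequalities, the minimum $\wedge$, the maximum $\vee$, the product $\odot$ and the positive part $[\cdot]_+$ act coordinate-wise.

**Definition 1.** A differentiable function $f:\mathcal X\to\mathbb R_+$ on a box $\mathcal X=\prod_{i=1}^d[0,\bar x_i]$ is *monotone DR-submodular* if $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$.

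Such a function is concave along nonnegative directions. For $x\le y$ and $v\ge0$, whenever the points involved lie in $\mathcal X$,

$$
f(x+v)-f(x)\ge f(y+v)-f(y)\ge\langle\nabla f(y+v),v\rangle, \tag{2}
$$

$$
f(v)\le f(v\vee y)\le f(y)+\langle\nabla f(y),v\rangle. \tag{3}
$$

**Assumption 1.** The function $f$ is monotone DR-submodular. The set $\Omega\subseteq\mathcal X$ is compact and convex, and $\|x\|\le R$ on $\Omega$.

**Assumption 2.** For all $k$ and $x\in\mathcal X$, a sample $\xi\sim\mathcal D^{(k)}$ satisfies $\mathbb E\nabla F(x;\xi)=\nabla f^{(k)}(x)$ and $\mathbb E\|\nabla F(x;\xi)\|^2\le G^2$.

Fix a maximizer $o$ and write $\mathrm{OPT}=f(o)$. Let $P=\{v\ge0: v\le x\text{ for some }x\in\Omega\}$. This set is compact and convex, has radius at most $R$, and satisfies $\max_P f=\mathrm{OPT}$.

**Definition 2.** An *$r$-round method* has $r+1$ local phases, separated by $r$ exchanges in which every worker may broadcast an arbitrary message. In a local phase, each worker adaptively queries $F(x;\xi)$ and $\nabla F(x;\xi)$ for its own samples at any points of $\mathcal X$. Samples are accessed only through these queries. The total number of queries is polynomial in $d$ when $K,n,r$ and $GR$ are fixed. At the end, one worker outputs $\hat x\in\Omega$.

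**Definition 3.** A family of methods has *linear speedup at ratio $\alpha$* if, for a constant $C$ independent of $K$, $n$ and the instance,

$$
\mathbb Ef(\hat x)\ge\alpha\,\mathrm{OPT}-CGR/\sqrt{Kn}.
$$

This is the optimal centralized error for every $\alpha\in(0,1-1/e]$, as the next two observations show. Write $N=Kn$.

*The error is attainable.* Projected stochastic ascent along $\int_0^1e^{s-1}\nabla f(sx)\,ds$ has error $\mathcal O(GR/\sqrt N)$ at ratio $1-1/e$. The reason is that the inner product of this vector with $o-x$ is at least $(1-1/e)\mathrm{OPT}-f(x)$ [Zhang *et al.*, 2022a]. For homogeneous data, handing the iterate from worker to worker implements this in $K-1$ rounds.

*The error cannot be improved.* Let $I\subseteq[d]$ be a random set of size $h=\lceil4N/\alpha\rceil$. Take $F(x;\xi)=x_\xi$ with $\xi$ uniform on $I$, and $\Omega=\{x\in[0,1]^d:\sum_i x_i\le h\}$. Then $\mathrm{OPT}=1$ and $GR=\sqrt h$. An unseen coordinate lies in $I$ with probability at most $h/d$. Hence $\mathbb Ef(\hat x)\le N/h+h/d\le\alpha/2$ for large $d$.

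## 4 Decentralized Capped Continuous Greedy Method

### 4.1 The Method and Its Complexity

Let $1/\delta\ge10$ be an integer and let $Q\ge1$. Define $T=T(Q,\delta)$ as the least integer with

$$
T\ge\delta^{-4},\qquad \delta T\ln T\ge16\ln(2Q/\delta). \tag{4}
$$

For $Q\ge16$, this gives $T=\mathcal O(\delta^{-1}\log Q/\log\log Q+\delta^{-4})$. Set

$$
\epsilon=\frac{4GR}{\sqrt{Kn}},\quad \theta=\frac{1-5\delta}{T},\quad \kappa=\frac{T\epsilon}{R^2},\quad \nu=\frac{Q\epsilon}{R^2},\quad \lambda=\frac{\delta^2}{\nu Q}.
$$

Algorithm 1 is the local routine and uses $m$ fresh samples. It optimizes an increment $p$ from local gradients, together with a capped increment $q$ from a pooled gradient $\hat h$.

**Algorithm 1** $\mathrm{Local}(y,\vartheta,c,\hat h,\omega)$

1. Set $y^0=y$ and $p^0=0$. Let $\mathcal Q_c=\{(p,q):p\ge0,\ 0\le q\le c,\ p+q\in P\}$.
2. For $s=1,\dots,m$:
   - Take a fresh sample and compute $\gamma^s=\nabla F(y^{s-1};\xi^s)$.
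   - Let $(p^s,q^s)$ maximize $\langle\gamma^s,p\rangle-\frac{\nu m}2\|p-p^{s-1}\|^2+\langle\hat h,q\rangle-\frac\kappa2\|q-\omega\|^2$ over $\mathcal Q_c$.
   - Set $y^s=y^{s-1}+\vartheta p^s/m$.
3. Return the averages $(\bar p,\bar q)$ of $(p^s,q^s)$ over $s=1,\dots,m$.

In Algorithm 2, $\mathrm{Pool}(y)$ is the average stochastic gradient at $y$ over a fresh batch. $\mathrm{Pool}_0$ uses a batch $T$ times as large.

**Algorithm 2** DeCCG

*Initialization.* Compute $(\bar p,0)=\mathrm{Local}(0,\delta,0,0,0)$. Set $x_0=\delta\bar p$, $b=[\mathrm{Pool}_0(x_0)]_+$ and $w_1=0$.

For $t=1,\dots,T$:

1. Set $c_t=\delta\sum_{s<t}u_s+\delta^2T\sum_{t-1/\delta\le s<t}u_s$, where $u_s=0$ for $s\le0$. Set $y_t=x_{t-1}+\theta c_t$.
2. Compute $(\bar p_t,\bar q_t)=\mathrm{Local}(y_t,\theta,c_t,\mathrm{Pool}(y_t),w_t\wedge c_t)$. Set $y_t'=y_t+\theta\bar p_t$.
3. From two independent batches, compute $h_t=[\mathrm{Pool}(y_t')]_+$ and $\hat g_t=\mathrm{Pool}(y_t')$.
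4. Set $C_t=\lambda b+c_t$. Let $z_t$ maximize $\langle h_t,z\wedge C_t\rangle-\kappa\|z-w_t\|^2$ over $P$. Set $u_t=z_t\wedge C_t$.
5. Set $w_{t+1}=\mathrm{Proj}_P\big(z_t+\psi_t\odot(\hat g_t-h_t)/(2\kappa)\big)$.
6. Set $x_t=x_{t-1}+\theta(\bar p_t+\bar q_t)+\theta^2c_t$.

Output any $\hat x\in\Omega$ with $\hat x\ge x_T$.

The vector $\psi_t\in[0,1]^d$ comes from the optimality condition of the concave problem in step 4. It satisfies

$$
\langle\psi_t\odot h_t-2\kappa(z_t-w_t),\,v-z_t\rangle\le0\quad\text{for all }v\in P, \tag{5}
$$

with $\psi_{t,i}=1$ if $z_{t,i}<C_{t,i}$ and $\psi_{t,i}=0$ if $z_{t,i}>C_{t,i}$. It is chosen without looking at $\hat g_t$.

**Theorem 1.** *Suppose Assumptions 1–2 hold and the data are homogeneous. Let $Q=K$ and $m=n$, and suppose $K\ge8T$. Then Algorithm 2 can be run with $n$ samples per worker and $3T+2$ rounds, and*

$$
\mathbb Ef(\hat x)\ge\Big(1-\frac1e-10\delta\Big)\mathrm{OPT}-\frac{32GR}{\sqrt{Kn}}. \tag{6}
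$$

**Theorem 2.** *Suppose Assumptions 1–2 hold with arbitrary distributions $\mathcal D^{(k)}$. Let $Q=Kn$ and $m=1$, and suppose $n\ge8T$. Then the same conclusions hold.*

**Remark 1.** If $K<8T$ in Theorem 1, handing the iterate from worker to worker takes fewer than $8T$ rounds. So $\mathcal O(T)$ rounds suffice for every $K$. For fixed $\delta$, this is $\mathcal O(\log K/\log\log K)$, however small the target error is.

**Remark 2.** Each round aggregates a constant number of vectors. On a connected network of diameter $\Delta$, it can be implemented along a shortest-path tree with $\mathcal O(\Delta)$ exchanges between neighbors, each of $\mathcal O(d)$ numbers. Every sample is used for at most one gradient. The subproblems are convex programs over $P$, so the method needs more than a linear maximization oracle.

### 4.2 Lower Bounds

Both lower bounds use homogeneous data, and every sample function is itself monotone DR-submodular.

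**Theorem 3.** *For each $\alpha\in(0,1]$ there is a constant $c_\alpha$ with the following property. For all $K\ge2$, $n\ge1$ and $r\ge0$, every $r$-round method has an instance on which*

$$
\mathbb Ef(\hat x)\le\alpha\,\mathrm{OPT}-\frac{GR}{\sqrt{nS}},\qquad \ln S=c_\alpha\Big(\sqrt{(r+2)\ln K}+(r+2)\ln(r+2)\Big).
$$

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $K$, all $n\ge1$ and all $r\le K^{1/18}$, every $r$-round method has an instance on which*

$$
\mathbb Ef(\hat x)\le\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{c\,GR}{\sqrt{nK^{16/17}}}.
$$

**Remark 3.** Linear speedup forces $S=\Omega(K)$ in Theorem 3, and hence $r=\Omega(\log K/\log\log K)$. If $r=o(\log K/\log\log K)$, then $S=K^{o(1)}$. Thus the number of rounds needed for linear speedup is

$$
\Theta\Big(\frac{\log K}{\log\log K}\Big)\ \text{ for fixed }0<\alpha<1-\frac1e,\qquad K^{\Theta(1)}\ \text{ for }\alpha=1-\frac1e.
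$$

## 5 Main Proof

### 5.1 Proof of Theorems 1 and 2

**Allocating the samples.** Algorithm 2 needs $T+1$ calls to Local and $4T$ batches, counting $\mathrm{Pool}_0$ as $T$ batches.

For Theorem 1, give each call to Local its own worker, and give each batch $\lfloor K/(8T)\rfloor\ge K/(16T)$ further workers. This uses at most $K$ workers.

For Theorem 2, treat one sample from each worker as a single combined sample. Its average gradient is unbiased for $\nabla f$, has variance at most $G^2/K$, and has second moment at most $G^2$. Give each batch $\lfloor n/(8T)\rfloor$ combined samples, and give each call to Local one. This uses at most $n$ samples per worker.

In both cases, initialization takes two rounds and each iteration takes three. All gradient estimates are conditionally unbiased before clipping. Moreover,

$$
\mathbb E\|\mathrm{Pool}-\nabla f\|^2\le\frac{T\epsilon^2}{R^2}=\kappa\epsilon,\qquad \mathbb E\|\mathrm{Pool}_0-\nabla f\|^2\le\frac{\epsilon^2}{R^2},\qquad \frac{G^2}{\nu m}\le\epsilon. \tag{7}
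$$

Since $\nabla f\ge0$, taking positive parts does not increase these errors.

**Feasibility.** Each $u_s$ lies in $P$, so $c_t\in2\delta TP$ and $\theta c_t\in2\delta P$. Hence $x_t\in(\delta+t\theta(1+2\delta))P\subseteq(1-2\delta)P$. Every point at which $f$ or a gradient is evaluated in iteration $t$ is at most $x_t+\theta c_t\in P$. So all queries are legal, and $\hat x$ exists.

We first show that the local routine competes with every pair in $\mathcal Q_c$, even one chosen afterwards.

**Lemma 1.** *In Algorithm 1, let $y'=y+\vartheta\bar p$ and $e=\hat h-\nabla f(y)$, and put*

$$
A=\frac{f(y')-f(y)}{\vartheta}+\langle\nabla f(y),\bar q\rangle .
$$

*Then every random $(p,q)\in\mathcal Q_c$ satisfies*

$$
\mathbb EA\ge\mathbb E\Big[\langle\nabla f(y'),p+q\rangle-\nu\|p\|^2-\kappa\|q-\omega\|^2-\frac{\|e\|^2}{\kappa}\Big]-\frac{G^2}{\nu m}.
$$

*Proof.* Let $H(q)=\langle\hat h,q\rangle-\frac\kappa2\|q-\omega\|^2$. The objective of step $s$ is concave, and $\nu m$-strongly concave in $p$. Young's inequality gives

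$$
\langle\gamma^s,p^s\rangle-\tfrac{\nu m}2\|p^s-p^{s-1}\|^2\le\langle\gamma^s,p^{s-1}\rangle+\frac{\|\gamma^s\|^2}{2\nu m}.
$$

By optimality of $(p^s,q^s)$, it follows that

$$
H(q)+\langle\gamma^s,p\rangle\le H(q^s)+\langle\gamma^s,p^{s-1}\rangle+\frac{\|\gamma^s\|^2}{2\nu m}+\frac{\nu m}2\big(\|p-p^{s-1}\|^2-\|p-p^s\|^2\big).
$$

Average this over $s$ and bound the terms on the right:

- The first averages to at most $H(\bar q)$, by concavity.
- The second has expectation $\mathbb E\langle\nabla f(y^{s-1}),p^{s-1}\rangle$. By Eq. (2) and monotonicity, these average to at most $\mathbb E[f(y')-f(y)]/\vartheta$.
- The third has expectation at most $G^2/(2\nu m)$.
- The fourth telescopes to at most $\frac\nu2\|p\|^2$.

On the left, put $\zeta=\frac1m\sum_s(\gamma^s-\nabla f(y^{s-1}))$, so that $\mathbb E\|\zeta\|^2\le G^2/m$. Since $y^{s-1}\le y'$,

$$
\frac1m\sum_s\langle\gamma^s,p\rangle\ge\langle\nabla f(y'),p\rangle-\frac{\|\zeta\|^2}{2\nu}-\frac\nu2\|p\|^2 .
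$$

Finally, Young's inequality and $\nabla f(y)\ge\nabla f(y')$ give

$$
H(\bar q)\le\langle\nabla f(y),\bar q\rangle+\langle e,\omega\rangle+\frac{\|e\|^2}{2\kappa},
$$

$$
H(q)\ge\langle\nabla f(y'),q\rangle+\langle e,\omega\rangle-\frac{\|e\|^2}{2\kappa}-\kappa\|q-\omega\|^2 .
$$

The terms $\langle e,\omega\rangle$ cancel, and the claim follows. ∎

**Lemma 2.** $\nu\lambda\,\mathbb E\max_{v\in P}\langle b,v\rangle\le\delta\,\mathrm{OPT}+\epsilon$.

*Proof.* Let $v$ attain the maximum. The initial call has $c=0$, so its output does not depend on $\hat h$, and Lemma 1 applies with $e=0$. Use the pair $(v/Q,0)$. Since $\nu R^2/Q^2\le\epsilon$, we get

$$
\mathbb E\langle\nabla f(x_0),v\rangle\le Q(\mathrm{OPT}/\delta+2\epsilon).
$$

By Eq. (7), $\mathbb E\langle b,v\rangle\le Q(\mathrm{OPT}/\delta+3\epsilon)$. Multiply by $\nu\lambda=\delta^2/Q$. ∎

Call coordinate $i$ *light* if $b_i\le\epsilon o_i/R^2$. Call it *blocked at time $t$* if it is not light, $z_{t,i}\ge C_{t,i}$, and $C_{t,i}<o_i$. Let $o^t$ be $o$ with the coordinates blocked at time $t$ set to zero. Let $A_t$ be the quantity $A$ of Lemma 1 in iteration $t$, and let $D_t=\mathbb E\|w_t-o\|^2$. Both $w_t$ and $o$ are nonnegative, so $D_t\le2R^2$.

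**Lemma 3.** $\mathbb E[A_t+f(y_t')]\ge\mathbb Ef(o^t)-\kappa(D_t-D_{t+1})-\delta\,\mathrm{OPT}-6\epsilon$.

*Proof.* Write $g_t=\nabla f(y_t')$. Apply Lemma 1 with $q=z_t\wedge c_t$ and $p=u_t-q$. Since $0\le p\le\lambda b\wedge z_t$, we have $\|p\|^2\le\lambda\langle b,z_t\rangle$. Also $\|q-w_t\wedge c_t\|\le\|z_t-w_t\|$. Lemma 2 and Eq. (7) now give

$$
\mathbb EA_t\ge\mathbb E\big[\langle g_t,u_t\rangle-\kappa\|z_t-w_t\|^2\big]-\delta\,\mathrm{OPT}-3\epsilon. \tag{8}
$$

Eq. (5) with $v=o$ gives

$$
\langle\psi_t\odot h_t,o-z_t\rangle\le\kappa\big(\|w_t-o\|^2-\|z_t-o\|^2-\|z_t-w_t\|^2\big).
$$

Since projection is nonexpansive, step 5 gives

$$
\langle\psi_t\odot(\hat g_t-h_t),o-z_t\rangle\le\kappa\big(\|z_t-o\|^2-\|w_{t+1}-o\|^2\big)+\frac{\|\hat g_t-h_t\|^2}{4\kappa}.
$$

Add these two inequalities and take expectations. Given $y_t'$, $z_t$ and $\psi_t$, the vector $\hat g_t$ has mean $g_t$. Also $\mathbb E\|\hat g_t-h_t\|^2\le4\kappa\epsilon$. Combining with Eq. (8),

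$$
\mathbb EA_t\ge\mathbb E\langle g_t,\,u_t+\psi_t\odot(o-z_t)\rangle-\kappa(D_t-D_{t+1})-\delta\,\mathrm{OPT}-4\epsilon .
$$

Coordinate $i$ of $u_t+\psi_t\odot(o-z_t)$ equals $o_i$ if $z_{t,i}<C_{t,i}$. It is always at least $\min\{o_i,C_{t,i}\}$, because $\psi_{t,i}$ is a supergradient of $\min\{\cdot,C_{t,i}\}$ at $z_{t,i}$. So this vector is at least $o^t-o^{\rm light}$, where $o^{\rm light}$ keeps only the light coordinates of $o$.

Since $y_t'\ge x_0$,

$$
\mathbb E\langle g_t,o^{\rm light}\rangle\le\mathbb E\langle b,o^{\rm light}\rangle+R\,\mathbb E\|b-\nabla f(x_0)\|\le2\epsilon .
$$

By Eq. (3), $\langle g_t,o^t\rangle\ge f(o^t)-f(y_t')$. This proves the lemma. ∎

The next lemma is the source of the round complexity.

**Lemma 4.** *In every run, each coordinate is blocked at most $3\delta T$ times. Consequently,*

$$
\sum_{t=1}^T(\mathrm{OPT}-f(o^t))\le3\delta T\,\mathrm{OPT}.
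$$

*Proof.* Fix a coordinate $i$ that is blocked at least once. Let $B_t=\lambda b_i+\delta\sum_{s<t}u_{s,i}$. This sequence is nondecreasing, and $B_t\le C_{t,i}$.

Since $i$ is not light, $B_1>\delta^2o_i/Q^2$. If $t^*$ is the last blocked time, then $B_{t^*+1}\le(1+\delta)C_{t^*,i}\le2o_i$. Hence $B_{t^*+1}/B_1\le2Q^2/\delta^2$.

Consider pairs $s<t$ of consecutive blocked times. At most $\delta T$ of them have $t-s>1/\delta$. For each other pair, $u_{s,i}=C_{s,i}$ and $u_{t,i}=C_{t,i}\ge\delta^2Tu_{s,i}$. Therefore

$$
B_{t+1}\ge\delta u_{t,i}\ge\delta^3TB_s\ge T^{1/4}B_s .
$$

Suppose there are $J$ such pairs, and multiply the ratios $B_{t+1}/B_s$ over them. Each factor $B_{j+1}/B_j$ occurs at most twice, so $T^{J/4}\le(2Q^2/\delta^2)^2$. By Eq. (4), $J\le\delta T$. Thus $i$ is blocked at most $1+2\delta T\le3\delta T$ times.

For the second claim, raise the coordinates from $0$ to $o$ one at a time, and let $\mu_i\ge0$ be the gain at coordinate $i$. Then $\sum_i\mu_i=\mathrm{OPT}-f(0)$. By Eq. (2), skipping some coordinates cannot reduce the gains of the others. Hence

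$$
f(o^t)\ge\mathrm{OPT}-\sum_{i\text{ blocked at }t}\mu_i .
$$

Sum over $t$. ∎

**Completing the proof.** Let $x'=x_{t-1}+\theta(\bar p_t+\bar q_t)$. Add $\theta\bar q_t$ first and $\theta\bar p_t$ second. Since $x_{t-1}+\theta\bar q_t\le y_t$, Eq. (2) gives $f(x')\ge f(x_{t-1})+\theta A_t$.

Next, $x_t=(1-\theta)x'+\theta(x'+\theta c_t)$ and $x'+\theta c_t\ge y_t'$. By concavity along $c_t$,

$$
f(x_t)\ge(1-\theta)f(x')+\theta f(y_t')\ge(1-\theta)\big[f(x_{t-1})+\theta(A_t+f(y_t'))\big].
$$

Unrolling gives $f(x_T)\ge\sum_t\beta_t(A_t+f(y_t'))$, where $\beta_t=\theta(1-\theta)^{T-t+1}$. These weights increase with $t$, are at most $1/T$, and satisfy

$$
1\ge\sum_t\beta_t\ge1-e^{-(1-5\delta)}-\theta\ge1-\frac1e-6\delta .
$$

Summation by parts gives $\kappa\sum_t\beta_t(D_t-D_{t+1})\le2\kappa R^2\beta_T\le2\epsilon$. Lemmas 3 and 4 now yield

$$
\mathbb Ef(x_T)\ge\Big(1-\frac1e-6\delta\Big)\mathrm{OPT}-3\delta\,\mathrm{OPT}-\delta\,\mathrm{OPT}-8\epsilon .
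$$

Since $f(\hat x)\ge f(x_T)$, this proves Eq. (6). ∎

### 5.2 A Common Framework for the Lower Bounds

Split the coordinates into $M$ blocks of size $d_0$, and fix a density $\rho\in(0,1)$. We let $d_0\to\infty$ with all other parameters fixed, and $o(1)$ refers to this limit. For a subset $Y$ of a block, write $x(Y)=\sum_{i\in Y}x_i/(\rho d_0)$. Take $\mathcal X=[0,1]^{Md_0}$ and

$$
\Omega=\{x\in\mathcal X:\ x(\text{block})\le1\text{ for every block}\}.
$$

The blocks carry independent hidden random structures, which determine the distribution of a sample. Each sample selects a uniformly random block. Its function depends only on that block, takes values in $[0,2]$, and has partial derivatives in $[0,2/(\rho d_0)]$. So we may take $R=\sqrt{M\rho d_0}$ and $G=2/(\rho\sqrt{d_0})$, which gives

$$
GR=2\sqrt{M/\rho}. \tag{9}
$$

The objective $f$ is the average of the $M$ block objectives. It suffices to bound the error in expectation over the hidden structures, since some fixed instance is then at least as hard.

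For an integer $t$, call a block *crowded* if some worker has more than $t$ samples in it. This has probability at most $K(n/M)^{t+1}$.

Each block has a hidden set $O$ that contains each coordinate independently with probability $\rho$. Scaling its indicator gives a feasible point with $x(O)=1-o(1)$, with probability $1-o(1)$.

We use the following form of Hoeffding's inequality. If $x$ is fixed and $Y$ includes coordinates independently, then

$$
\Pr\big[\,|x(Y)-\mathbb Ex(Y)|>d_0^{-1/3}/\rho\,\big]\le2\exp(-2d_0^{1/3}). \tag{10}
$$

Condition on the method's coins and on which block each sample selects. In each proof we define an *ideal run*, in which queries to uncrowded blocks are answered by simplified functions. Eq. (10) will show that each query of the ideal run gets the true value and gradient, except with probability $\mathcal O(\exp(-2d_0^{1/3}))$. There are polynomially many queries, so the real and ideal runs then coincide with probability $1-o(1)$. When analyzing one block, we also condition on everything in the other blocks.

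Finally, let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi(s)=s$ for $s\le1$, $\varphi'(s)=(3-s)/2$ on $[1,3]$, and $\varphi(s)=2$ for $s\ge3$. It is differentiable, concave and nondecreasing, and $\varphi(s)\le\min\{s,2\}$.

### 5.3 Proof of Theorem 3

Set $\ell=r+2$, $\eta=\alpha/14$, $\tau=\eta/\ell$ and

$$
t=\big\lceil\sqrt{\ln K/\ell}\,\big\rceil,\qquad \pi=\tau\eta^t/8,\qquad \rho=\pi^\ell,\qquad M=n\big\lceil(K/\eta)^{1/t}\big\rceil .
$$

A block is then crowded with probability at most $\eta$.

**The instance.** Let $U_0$ be the block. For $j=1,\dots,\ell$, let $U_j$ keep each element of $U_{j-1}$ independently with probability $\pi$. Put $O=U_\ell$.

A sample in this block consists of sets $V_1,\dots,V_\ell$. The set $V_j$ contains $U_j$, and contains each element of $U_{j-1}\setminus U_j$ independently with probability $\eta$. Write $Z_j=U_{j-1}\setminus V_j$. These sets are disjoint. Define

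$$
F_j(x;\xi)=\varphi\Big(\sum_{i\le j}\tau\varphi\big(x(Z_i)/\tau\big)+x\big(U_0\setminus(Z_1\cup\dots\cup Z_j)\big)\Big),\qquad F=F_\ell .
$$

Each partial derivative is a product of nonnegative nonincreasing factors, so $F(\cdot\,;\xi)$ is monotone DR-submodular. The functions $F$ and $F_j$ have the same value and gradient at $x$ in each of two cases:

- $x(U_j)\le\tau$, because all later inner terms are then in their linear range.
- $x(V_j\setminus U_j)\ge3$, because both functions are then saturated.

**The ideal run.** In phase $j\le r+1$, answer queries with $F_j$. A worker's queries in this phase are determined by the sets of levels below $j$ and by its own sets $V_j$.

Suppose the worker has $t'$ samples in the block, with $1\le t'\le t$. Let $W$ be the intersection of their sets $V_j$. Given the information above, $U_j$ contains each element of $W$ independently with probability

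$$
\frac{\pi}{\pi+(1-\pi)\eta^{t'}}\le\frac{\pi}{\eta^t}=\frac\tau8,
$$

and contains nothing outside $W$. Now apply Eq. (10) to a query $x$. If $x(W)\le4$, then $x(U_j)\le\tau/2+o(1)$. Otherwise $x(W\setminus U_j)\ge7/2-o(1)$. One of the two cases applies, so the runs coincide with probability $1-o(1)$.

**The output.** The ideal run never uses level $\ell$. Hence $\mathbb E\hat x(O)\le\pi\le\eta$ in an uncrowded block.

For a fresh sample, an element outside $O$ avoids $Z_1\cup\dots\cup Z_\ell$ with probability $\eta$. So the block objective at any feasible $x$ is at most $2\ell\tau+\eta+x(O)$. Its expectation at $\hat x$ is therefore at most $4\eta$. Crowded blocks add at most $2\eta$.

Thus $\mathbb Ef(\hat x)\le6\eta+o(1)$, whereas $\mathbb E\,\mathrm{OPT}\ge1-o(1)$. For large $d_0$, the expected error at ratio $\alpha$ is at least $\alpha/2$.

By Eq. (9), $\alpha/2\ge GR/\sqrt{nS}$ whenever $S\ge16M/(\alpha^2n\rho)$. Finally,

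$$
\ln\frac{M}{n\rho}\le\ln2+\frac{\ln(K/\eta)}{t}+\ell\ln\frac{8\ell}{\eta^{t+1}}=\mathcal O_\alpha\big(\sqrt{\ell\ln K}+\ell\ln\ell\big).
$$

This proves the theorem. ∎

### 5.4 Proof of Theorem 4

Set

$$
\ell=\lceil K^{1/17}\rceil,\qquad \eta=\frac1{2400\,\ell^4},\qquad \rho=\eta^2,\qquad M=2n,\qquad t=\lceil\log_2(K/\eta)\rceil .
$$

A block is crowded with probability at most $\eta$. For large $K$, we also have $(r+1)t\le\ell/2$.

**The instance.** Independently assign each coordinate of a block to $O$ with probability $\rho$, and otherwise to a uniformly random layer among $X_1,\dots,X_\ell$. Put $X_0=\emptyset$ and write

$$
s=x(\text{block}),\qquad y=x(O),\qquad a_j=x(X_j)-x(X_{j-1}).
$$

Define two differentiable convex functions:

- $\Lambda(a)=0$ for $a\le\eta$, and $\Lambda'(a)=\min\{(a-\eta)/4,\,1/2\}$ for $a\ge\eta$.
- $\chi(y)=e^{-y}$ for $y\le\eta$, and $\chi(y)=e^{-\eta}(1+\eta-y)$ for $y\ge\eta$.

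A sample in this block is a uniformly random *link* $j\in\{1,\dots,\ell\}$, with

$$
\Phi_j(x)=e^{-(s-y)+\Lambda(a_j)}\chi(y),\qquad F(x;j)=1-4\eta+\eta\,\varphi\big(4-\Phi_j(x)/\eta\big).
$$

Note that $F(0;j)=0$ and $F\le1-\Phi_j$. Where $\Phi_j\le\eta$, we have $F=1-2\eta$ and $\nabla F=0$.

To check Definition 1, use the variables $x_i/(\rho d_0)$. The exponent depends only on coordinates outside $O$. Its first partial derivatives in these coordinates lie in $[-3/2,-1/2]$, and its second partial derivatives are at least $-1/4$ wherever they exist. So the exponential factor is nonincreasing and has a nondecreasing gradient.

The factor $\chi$ has the same two properties and depends on the other coordinates. Hence $\Phi_j$ has them wherever $\chi(y)\ge0$. It follows that $\{\Phi_j>\eta\}$ is down-closed, and that $\nabla F=\varphi'(4-\Phi_j/\eta)(-\nabla\Phi_j)$ is nonnegative and nonincreasing on this set. The gradient vanishes elsewhere, so $F(\cdot\,;j)$ is monotone DR-submodular.

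At a point supported on $O$ with $y=1$, we have $\Phi_j\le\eta$. Therefore $\mathbb E\,\mathrm{OPT}\ge1-2\eta-o(1)$.

**The ideal run.** Condition also on the links of all samples. For a worker in phase $i$, let $J\ge(i-1)t$ be the least index such that the worker has no sample with link $J+1$ in the block. The block is uncrowded, so $J\le it\le\ell/2$. Answer this worker's queries with $\chi(y)$ replaced by $e^{-y}$, and with $\Lambda(a_j)$ replaced by $0$ for its links $j\ge J+2$.

By induction on the phases, the worker's queries and answers depend only on $X_1,\dots,X_J$. Given these sets, the remaining coordinates have independent labels. All later layers are equally likely, and the label $O$ has probability at most $2\rho$.

By Eq. (10), each query satisfies $a_j=o(1)$ for $j\ge J+2$, and $y\le2\rho s+o(1)$. The first fact shows that replacing $\Lambda$ changes nothing. For $\chi$ there are two cases:

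- If $s\le1/(3\eta)$, then $y<\eta$, so replacing $\chi$ changes nothing.
- Otherwise $s-y\ge1/(4\eta)$. Since $\Lambda(a_j)\le(s-y)/2$, both versions of $\Phi_j$ are at most $e^{-1/(8\eta)}\le\eta$. Both answers are then saturated.

So the runs coincide with probability $1-o(1)$.

**The output.** The same estimate shows that the ideal output has $y\le\eta$ in an uncrowded block, with probability $1-o(1)$. Then $F(\hat x;j)\le1-e^{-s}(1+\Lambda(a_j))$.

If $s\le1/2$, the block objective is at most $1-e^{-1/2}$. Otherwise some layer has mass at least $1/(3\ell)$, so the average of $[a_j]_+$ over $j$ is at least $1/(3\ell^2)$. By convexity,

$$
\frac1\ell\sum_j\Lambda(a_j)\ge\Lambda\Big(\frac1{3\ell^2}\Big)\ge\frac1{128\,\ell^4}\ge6e\eta .
$$

Since $s\le1$, the block objective is at most $1-1/e-6\eta$ in both cases. Crowded blocks add at most $\eta$.

For large $d_0$, the expected error at ratio $1-1/e$ is therefore at least $2\eta$. By Eq. (9),

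$$
2\eta=\frac{\eta^2GR}{\sqrt{2n}}=\Omega\Big(\frac{GR}{\sqrt{nK^{16/17}}}\Big).
$$

This proves the theorem. ∎

## 6 Conclusions

For homogeneous data, the centralized sample complexity costs $\Theta(\log K/\log\log K)$ rounds at every fixed ratio below $1-1/e$, and polynomially many rounds in $K$ at $1-1/e$.

Three questions remain open. At the exact ratio, we only place the exponent of $K$ between $1/18$ and $1$. The dependence of DeCCG on $\delta$ is not optimized. Our lower bounds assume oracle access to the samples, and so do not cover methods that read or transmit the raw data.
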